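# Partitioning a Graph into Proportionally Fair Matchings

Claude

*Autonomous unpublished manuscript*

**Abstract.** A matching in an edge-colored graph is proportionally fair if no color, or group, has too small or too large a share of it. Earlier work looks for one large fair matching. When every edge is a request that must eventually be served, the whole edge set has to be divided into rounds, and each round should be fair. Without fairness, the number of rounds needed is the chromatic index $\chi'$. We ask how many more are needed if every round must contain the groups in exactly the same proportions as the graph. Let the maximum degree be $\Delta$, and let each group have $m\ge C\Delta$ edges. For any number of groups, we show that $O(\sqrt{\Delta^3/m}+\log\Delta)$ extra rounds suffice, and that a single extra round suffices once $m$ exceeds a fixed polynomial in $\Delta$. This gives fair versions of the theorems of Kőnig and Vizing, with $\Delta+1$ and $\Delta+2$ rounds, and both numbers are best possible. For a constant number of groups, the worst-case number of extra rounds has order $\lceil\sqrt{\Delta^3/m}\,\rceil$ in multigraphs and $\lceil\Delta^2/m\rceil$ in simple graphs. The upper bounds are algorithmic and extend to groups of unequal sizes.

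## 1 Introduction

Let the edges of a graph be colored with $\ell$ colors, each standing for a group. A matching is *$(\alpha,\beta)$-balanced* if every color makes up between an $\alpha$ and a $\beta$ fraction of it. Chierichetti et al. [10] introduced this notion. Bandyapadhyay, Fomin, Inamdar and Simonov [7] studied it for arbitrary $\ell$. They gave a $1/(4\ell)$-approximation for the largest balanced matching that slightly violates the constraints. They also showed that, under ETH, any true approximation takes time exponential in $\ell$.

In their motivating example, products are recommended to customers, and one matching is not enough. The authors of [7] suggest computing fair matchings repeatedly and deleting the used edges each time. They do not analyze this process, and a guarantee for one matching says little about it. The early rounds may leave behind a graph with a large degree, or with no balanced matching at all.

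A union of disjoint balanced matchings is balanced. So the process can serve every edge only if the graph as a whole satisfies the constraints. The strongest possible requirement is then that every round has the same color proportions as the graph. Such rounds are $(\alpha,\beta)$-balanced for all feasible $(\alpha,\beta)$ at once. This leads to the following question. *How many rounds beyond the chromatic index are needed if every round must be proportionally fair?*

### 1.1 Our results and contributions

Suppose that all group sizes are multiples of $m$, for example that they all equal $m$. We assume $m\ge C\Delta$ for a large constant $C$. Some such assumption is necessary, since equal groups of size $m$ allow at most $m$ proportional rounds.

- For any number of groups, $\chi'+O(\sqrt{\Delta^3/m}+\log\Delta)$ exactly proportional rounds suffice (Theorem 1). The bound depends neither on $\ell$ nor on the number of vertices.
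- For any number of groups, $\chi'+1$ rounds suffice if $m\ge C\Delta^{20}$ (Theorem 2). This gives $\Delta+1$ rounds for bipartite multigraphs and $\Delta+2$ for simple graphs.
- For constant $\ell$, we need only $\chi'+\lceil C_\ell\sqrt{\Delta^3/m}\,\rceil$ rounds in multigraphs (Theorem 3), and $\chi'+O(1+\Delta^2/m)$ rounds in simple graphs (Theorem 4).
- In the last two bounds the number of extra rounds is optimal up to a constant factor, already for two groups. In particular, for constant $\ell$ the group size at which one extra round starts to suffice in multigraphs is $\Theta(\Delta^3)$. The numbers $\Delta+1$ and $\Delta+2$ cannot be lowered however large the groups are (Theorem 5), and it is NP-hard to decide whether the extra round is needed (Theorem 6).

If the group sizes are merely at least $m$, the same upper bounds hold, with the number of edges of each color in a round rounded up or down.

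Our algorithms start from any partition into matchings and run in expected polynomial time. They exchange edges along alternating paths until the matchings have nearly equal color counts. A few edges are set aside to break long paths, and these edges form the extra rounds. The main difficulty is to keep the degree of the set-aside graph small, because the paths to be broken depend on all earlier choices. Section 3 gives the common scheme, Sections 4–6 give the algorithms, and Section 7 gives the lower bounds.

### 1.2 Related work

Most work on fair or representative matchings concerns a single matching. Duppala et al. [13] gave a $1/2$-approximation with probabilistic fairness. Aharoni et al. [1] and Hogan, Scott and Tsarev [16] studied the existence of a representative matching. Balasubramanian, Kalyanasundaram and Velauthapillai [6] round a fractional bipartite matching with an $O(\log|E|)$ loss per color. These rounding and existence results do not control the degree of the graph that is left over.

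For partitions, de Werra's equitable colorings [12] handle a single group, and also any number of groups in a disjoint union of stars; see [6]. For general graphs, the closest tool we know is strong coloring [3]. Haxell's bound [15], applied to the line graph, spreads every group evenly over about $6\Delta$ matchings. General bounds on the strong chromatic number cannot bring this below about $4\Delta$. We know of no earlier bound close to $\chi'$.

We borrow several ideas. Alternating paths are broken into short pieces in [9]. Two matchings are combined by necklace splitting in [5, 14, 16]. Csóka, Lippner and Pikhurko [11] remove one sparse matching to break up the paths of several subgraphs that are given in advance. Our mixing network resembles the divide-and-conquer algorithm of [6], which also halves many pairs jointly and works on overlapping sets whose size is a power of two.

## 2 Preliminaries

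Let $G=(V,E)$ be a loopless multigraph with color classes $E_1,\dots,E_\ell$. The word *color* always refers to these classes. Write $n_c=|E_c|$, and let $m$ be a positive integer with $m\le n_c$ for all $c$.

The input includes a partition of $E$ into $k\ge2$ matchings $N_1,\dots,N_k$, so all degrees are at most $k$. We put $x_c=n_c/k$. For existence statements, take $k=\chi'<2\Delta$. In polynomial time one can obtain $k=\Delta$ for bipartite multigraphs (Kőnig) and $k=\Delta+1$ for simple graphs (Vizing).

**Definition 1 (Fair schedule).** A matching $M$ is *proportional with weight $a$*, where $a$ is a positive integer, if for every color $c$,
$$|M\cap E_c|\in\{\lfloor an_c/m\rfloor,\ \lceil an_c/m\rceil\}.$$
A *fair schedule* is a partition of $E$ into proportional matchings, called *rounds*.

If $m$ divides every $n_c$, then $|M\cap E_c|/|M|=n_c/|E|$ exactly. In general, rounding changes each count by a relative amount of at most $1/a$. So the two ratios agree up to a factor $(a+1)/(a-1)$. All rounds we construct have weight $\Omega(m/k)$, which makes this factor $1+O(k/m)$.

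We use three known results. The first follows from the Lovász Local Lemma.

**Proposition 1 ([4, 17]).** *Let a graph have maximum degree at most $d$, where $d>0$. Given disjoint vertex sets of size at least $6d$ each, one can find in expected polynomial time an independent set with exactly one vertex from each set.*

**Proposition 2 (Beck and Fiala [8]).** *Given integer vectors $v_1,\dots,v_r$ with $\|v_i\|_1\le L$ and a rational $\lambda\in[0,1]$, one can find in polynomial time $\xi\in\{0,1\}^r$ with $\|\sum_i(\xi_i-\lambda)v_i\|_\infty\le L$.*

**Proposition 3 (Stromquist and Woodall [19]; see [16, Theorem 2.3]).** *Given $d\ge2$ finite nonatomic measures on a segment and $\lambda\in[0,1]$, some union of at most $d+1$ intervals contains exactly a $\lambda$ fraction of each measure.*

The next two lemmas are standard consequences of Proposition 1. Both constructions take expected polynomial time.

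**Lemma 1.** *Let $b\ge1$ be an integer, and let some disjoint sets of at most $b$ edges be designated as bundles. From any family of disjoint sets of at least $18b$ edges, one can pick one edge per set so that each bundle contains at most one picked edge and each vertex meets at most $\lceil k/b\rceil$ picked edges.*

*Proof.* Split the edges at each vertex into at most $\lceil k/b\rceil$ parts of size at most $b$. Two edges conflict if they share a part or a bundle. Each edge has fewer than $3b$ conflicts, so Proposition 1 applies. ∎

**Lemma 2.** *Let $R\subseteq E$ have maximum degree at most $2D-1$, and let $s=32(D-1)+1$. Then $R$ can be partitioned into $s$ matchings, each with $\lfloor|R\cap E_c|/s\rfloor$ or $\lceil|R\cap E_c|/s\rceil$ edges of every color $c$.*

*Proof.* The case $D=1$ is trivial. Otherwise, each edge of $R$ is adjacent to at most $d=4(D-1)$ others. Split each $R\cap E_c$ into blocks of size $s$, padding the last block with isolated dummy edges. It suffices to assign labels from $[s]$ so that adjacent edges, and edges in the same block, get different labels. We extend a partial labeling by the exchange argument of [2].

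Let $e$ be unlabeled, and let $j$ be a label missing from its block. In every other block $B$, let $f_B$ be the edge labeled $j$, if there is one. Call an edge of $B$ admissible if it is not adjacent to $e$ and its label, if any, is on no neighbor of $f_B$. Each such block has at least $s-2d\ge6d$ admissible edges. By Proposition 1 we can choose pairwise nonadjacent admissible edges $g_B$, one per block.

Give $f_B$ the old label of $g_B$, or no label if $g_B$ had none. Then give label $j$ to $e$ and to every $g_B$. The edges $f_B$ are pairwise nonadjacent, so the new labeling is valid. It labels more edges than before. ∎

## 3 A General Scheme for Fair Schedules

All our algorithms first compute a nearly fair partition and then correct it. Fix $\gamma=10^{-3}$.

**Definition 2 (Draft).** Let $1\le D\le k$ be an integer. A *$D$-draft* is a partition of $E$ into matchings $N_1,\dots,N_k$ and a *reserve* $R$ such that, for all $i$ and $c$:

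- **(D1)** Every vertex meets at most $D$ edges of $R$. A vertex is *full* if it meets exactly $D$.
- **(D2)** $\bigl||N_i\cap E_c|-x_c\bigr|\le\gamma Dx_c/k$.
- **(D3)** At most $x_c/4$ edges of $N_i\cap E_c$ have a full endpoint.

### 3.1 From a draft to a schedule

**Lemma 3.** *If $m\ge32k^2/(\gamma D)$, then a $D$-draft can be turned, in expected polynomial time, into a fair schedule with $k+32(D-1)+1$ rounds. All rounds have weight $\Omega(m/k)$.*

*Proof.* Put $s=32(D-1)+1$ and $\varepsilon=\gamma D/k$. Then $s\le32k\le\varepsilon m$. Let $a=\lceil3\varepsilon m/s\rceil$, so that $3\varepsilon m\le sa\le4\varepsilon m$. Write $m-sa=a_1+\dots+a_k$ with integers $a_i$ that differ by at most one. The numbers $a$ and $a_i$ are $\Omega(m/k)$, and they will be the weights.

Let $A_i=a_1+\dots+a_i$, and define the targets
$$t_{i,c}=\lfloor A_in_c/m\rfloor-\lfloor A_{i-1}n_c/m\rfloor .$$
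Each $t_{i,c}$ is $a_in_c/m$ rounded up or down. It therefore differs from $(1-sa/m)x_c$ by at most $n_c/m+1\le2kx_c/m\le\varepsilon x_c$. Hence $(1-5\varepsilon)x_c\le t_{i,c}\le(1-2\varepsilon)x_c$. By (D2), the surplus $y_{i,c}=|N_i\cap E_c|-t_{i,c}$ lies between $0$ and $6\varepsilon x_c$.

Let $b=\lceil k/D\rceil\le2k/D$. By (D2) and (D3), at least $x_c/2$ edges of $N_i\cap E_c$ have no full endpoint. Since
$$18b\,y_{i,c}\le216\gamma x_c\le x_c/2,$$
we can form $y_{i,c}$ disjoint sets of $18b$ such edges. Apply Lemma 1 to these sets, for all $i$ and $c$ together, and move the picked edges to $R$. Now $N_i$ is proportional with weight $a_i$.

Full vertices gain no reserve edges, and other vertices gain at most $D$. So $R$ has maximum degree at most $2D-1$. Moreover,
$$|R\cap E_c|=n_c-\lfloor(m-sa)n_c/m\rfloor=\lceil san_c/m\rceil .$$
Thus $|R\cap E_c|/s$ lies between $an_c/m$ and $\lceil an_c/m\rceil$. Lemma 2 splits $R$ into $s$ proportional matchings of weight $a$. ∎

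### 3.2 The mixing network

To compute a draft, we start with the input matchings and $R=\emptyset$. For $I\subseteq[k]$, let
$$\mu_c(I)=\frac1{|I|}\sum_{i\in I}|N_i\cap E_c| .$$

**Task.** A *task* of size $p$ is a triple $(I,J,\lambda)$, where $I,J\subseteq[k]$ are disjoint sets of size $p$ and $\lambda\in[0,1]$. We pair the indices of $I$ with those of $J$ arbitrarily. The *components* of the task are the components of the graphs $N_i\cup N_j$, taken separately for each pair $(i,j)$. They are paths and even cycles.

To execute the task, we move some of these edges to $R$, which we call *cutting* them. We also move some edges to the other matching of their pair. The aim is to replace $\mu_c(I)$ and $\mu_c(J)$ by
$$(1-\lambda)\mu_c(I)+\lambda\mu_c(J)\qquad\text{and}\qquad\lambda\mu_c(I)+(1-\lambda)\mu_c(J).$$
The *error* in color $c$ is the larger of the two absolute deviations from these values. A *layer* is a set of tasks of equal size on disjoint index sets.

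**The Network.** Let $h=\lfloor\log_2k\rfloor$, $B=2^h$ and $A=k-B<B$. To *level* a set of $B$ indices, split it into halves $I$ and $J$, execute $(I,J,1/2)$, and recurse on both halves. This takes $h$ layers. The network has four phases.

1. Level $\{1,\dots,B\}$.
2. Level $\{A+1,\dots,k\}$.
3. Execute $(\{i\},\{B+i\},B/k)$ for $i=1,\dots,A$.
4. Level $\{A+1,\dots,k\}$.

There are $T=3h+1$ layers and at most $3k$ tasks. Let $p_t$ be the task size in layer $t$. Since $\sum_{j\ge0}2^{-j/2}<4$, we have $\sum_tp_t^{-1/2}\le13$.

**Lemma 4.** *Fix a color $c$, let $x$ be the initial value of $\mu_c([k])$, and let $\eta>0$. Suppose that every task that starts with $\mu_c(I\cup J)\le2x+13\eta$ has error at most $\eta/\sqrt p$ in color $c$, where $p$ is its size. Then at the end $\bigl||N_i\cap E_c|-x\bigr|\le13\eta$ for every $i$.*

*Proof.* First consider the ideal process on the vector of counts, in which all errors are zero. Phase 1 makes the first $B$ entries equal to some $u$. Phase 2 makes the last $B$ entries equal to some $v$, with $Au+Bv=kx$. Both $u$ and $v$ are at most $kx/B\le2x$. Phase 3 makes the first $A$ entries equal to $(Au+Bv)/k=x$. The other entries then have average $x$, and Phase 4 makes them all equal to $x$.

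In the real process, suppose that we level a set whose average is at most $2x+9\eta$. Follow the nested halves that contain a given index. By induction, their averages stay within $4\eta$ of the starting average, and the hypothesis applies to each task on the way. So levelling deviates from exact averaging by at most $4\eta$ per entry.

Each ideal phase replaces entries by convex combinations of entries, so it does not increase $\ell_\infty$-distances. By induction, the four phases add at most $4\eta$, $4\eta$, $\eta$ and $4\eta$ to the distance between the real and ideal vectors. Indeed, this distance is at most $9\eta$ at the start of each phase, so every set to be levelled and every pair in Phase 3 has average at most $2x+9\eta$. ∎

Put $\eta_c=\gamma Dn_c/(13k^2)$. By Lemma 4, property (D2) follows from this condition:

> **(∗)** For every color $c$, every task of size $p$ that starts with $\mu_c(I\cup J)\le3x_c$ has error at most $\eta_c/\sqrt p$ in color $c$.

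## 4 A Schedule for Any Number of Groups

We first show that a task with short components can be executed accurately, whatever the number of colors. To form *$g$-segments*, divide each component into runs of exactly $g$ consecutive edges and a remainder of fewer than $g$ edges. The remainder is not a segment.

**Lemma 5.** *Suppose that one edge is cut in every $g$-segment of a task of size $p$, and that $r_c$ of the cut edges have color $c$. Then the task can be completed in polynomial time with error at most $(3g+r_c)/p$ in every color $c$.*

*Proof.* After the cuts, every component $K$ has fewer than $3g$ edges. Let $v_K\in\mathbb Z^\ell$ be its vector of color counts on the $J$-side minus that on the $I$-side. Then $\|v_K\|_1\le3g$. Apply Proposition 2, and exchange the two sides of each component with $\xi_K=1$. The total count of color $c$ on either side is then within $3g$ of its target computed without the cut edges. The cut edges change that target by at most $r_c$. Dividing by $p$ gives the bound. ∎

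**The Algorithm.** Let $C_1$ be a large absolute constant, and assume $m\ge C_1^2k$. Put
$$D=\min\Bigl\{k,\ \bigl\lceil C_1\sqrt{k^3/m}\,\bigr\rceil+2T\Bigr\},\qquad\kappa=\frac{156k}{\gamma D}.$$
In layer $t$, let $b_t=\lceil\kappa\sqrt{p_t}\,\rceil$ and form $18b_t$-segments. For each task and color, split the task's edges of that color into bundles of size $b_t$, with at most one smaller bundle. Apply Lemma 1 to all segments of the layer and cut the picked edges. Complete the tasks by Lemma 5.

### 4.1 The Analysis

Whichever term attains the minimum, we have
$$m\ge C_1^2k^3/D^2\ge C_1^2k^2/D. \tag{1}$$

**Lemma 6.** *The algorithm computes a $D$-draft.*

*Proof.* Consider a task in layer $t$ with $\mu_c(I\cup J)\le3x_c$, and write $p=p_t$ and $b=b_t$. The task has at most $6px_c$ edges of color $c$. Hence $r_c\le6px_c/b+1$. By Lemma 5, its error is at most
$$\frac{54b+1}{p}+\frac{6x_c}{b}\le\frac{110\kappa+6x_c/\kappa}{\sqrt p}.$$
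We have $6x_c/\kappa=\eta_c/2$. By (1), $110\kappa\le\eta_c/2$ when $C_1$ is large enough. This proves (∗), and with it (D2).

If $D=k$, then (D1) is automatic. In that case a full vertex has all its edges in $R$, so (D3) holds too. If $D<k$, then $D>2T$, and every degree in $R$ is at most
$$\sum_t\lceil k/b_t\rceil\le13k/\kappa+T<D.$$
So (D1) holds and no vertex is full. ∎

By (1), Lemma 3 applies to this draft. We obtain the following theorem.

**Theorem 1.** *There is an absolute constant $C$ such that, if $m\ge Ck$, a fair schedule with $k+O(\sqrt{k^3/m}+\log k)$ rounds can be computed in expected polynomial time, for any number of colors.*

## 5 One Extra Round for Large Groups

For a single extra round we need $D=1$, so the reserve must remain a matching. The danger is that a later layer contains a long component all of whose edges touch earlier cuts. We prevent this by never letting the cuts form a large cluster.

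Distances between edges are measured in the line graph of $G$, where a ball of radius $r$ contains at most $(2k)^r$ edges. An edge is *free* if it shares no vertex with any edge of $R$. Link two edges of $R$ if their distance is at most $3$, and call the resulting connected components *clusters*. The *date* of a cluster is the last layer in which one of its edges was cut. We maintain the following invariant.

> **(I)** $R$ is a matching, each cluster of date $t$ has at most $2^{t-1}$ edges, and distinct clusters of the same date are at distance more than $6$.

Under (I), every cluster has at most $S=k^3\ge2^{T-1}$ edges. For a free edge $e$, let $K(e)$ consist of $e$ and all clusters at distance at most $3$ from $e$. Any two of these clusters are within distance $6$, so their dates differ. At the start of layer $t$ we therefore have
$$|K(e)|\le1+\sum_{i=1}^{t-1}2^{i-1}=2^{t-1}\le S. \tag{2}$$

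**The Algorithm.** Set $D=1$, and assume $m\ge Ck^{20}$ for a large absolute constant $C$. At the outset, split every color class into *batches* of $w=104k^3T/\gamma$ edges, with at most one smaller batch. At the start of a layer, two distinct free edges $e$ and $e'$ *conflict* if either

- $K(e)$ and $K(e')$ are at distance at most $6$, or
- some batch is within distance $1$ of both $e$ and $e'$.

Put $d=S^2(2k)^9+4k^2w=O(k^{15})$ and $g=6d(4S+1)=O(k^{18})$. In each layer, form $g$-segments and cut one free edge from each, so that no two of these edges conflict. Complete the tasks by Lemma 5.

### 5.1 The Analysis

**Lemma 7.** *If (I) holds at the start of a layer, then the required cuts can be found in expected polynomial time, and (I) holds afterwards.*

*Proof.* We claim that any $4S+1$ consecutive edges of a component include a free edge. Otherwise, assign to each of them an adjacent edge of $R$. The edges assigned to two consecutive edges are within distance $3$, so all assigned edges lie in one cluster. This cluster has at most $2S$ vertices, and these meet at most $4S$ edges of the component. This contradiction proves the claim. Hence every segment has at least $6d$ free edges.

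Next we count the conflicts of a free edge $e$. By (2), at most $S(2k)^6$ edges $f$ are within distance $6$ of $K(e)$. If $f\in K(e')$, then either $e'=f$, or $f\in R$ and $e'$ is within distance $3$ of the cluster of $f$. This leaves at most $S(2k)^3$ choices of $e'$ for each $f$. For the second kind of conflict, $e$ is within distance $1$ of at most $2k$ batches, and each batch is within distance $1$ of at most $2kw$ edges. So $e$ has at most $d$ conflicts, and Proposition 1 provides the cuts.

The new cuts are free and pairwise nonadjacent, so $R$ remains a matching. The sets $K(e)$ of the new cuts are at pairwise distance more than $6$. They are therefore exactly the clusters of the new date, and (2) bounds their size. Every other cluster is an old cluster that has not changed. ∎

**Lemma 8.** *The algorithm computes a $1$-draft.*

*Proof.* In each layer, at most one cut is within distance $1$ of a given batch. So at most $2k$ edges of the batch cease to be free in that layer. As $n_c\ge w$, the final number of non-free edges of color $c$, including the cut edges, is at most
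$$2kT\lceil n_c/w\rceil\le4kTn_c/w=\eta_c/2 .$$
This gives (D3), and it shows that $r_c\le\eta_c/2$ in every task. Since $m\ge Ck^{20}$, we also have $3g\le\eta_c/2$. Lemma 5 now gives (∗). Property (D1) is part of (I). ∎

Lemma 3 with $D=1$ adds exactly one round.

**Theorem 2.** *There is an absolute constant $C$ such that, if $m\ge Ck^{20}$, a fair schedule with $k+1$ rounds can be computed in expected polynomial time, for any number of colors.*

## 6 Tight Bounds for a Constant Number of Groups

In this section $\ell$ is fixed, and all constants may depend on it. A task can now be executed with $O(1)$ cuts. During a task, we temporarily allow the two edges at a vertex of a component to lie on the same side. We call such a vertex of the component a *clash*.

**Lemma 9.** *Consider a task of size $p$ whose edges have at most $\ell+1$ colors. In polynomial time one can find a set $W$ of its edges such that moving each edge of $W$ to the other side gives error $O(1)/p$ in every color and creates $O(1)$ clashes.*

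*Proof.* List the edges component by component, following each path or cycle. Represent them by consecutive unit intervals. For each color and each of the two sides, take the length measure on the edges of that color and side. Apply Proposition 3 to these $2(\ell+1)$ measures. Let $W$ consist of the edges that lie inside one of the resulting intervals.

Then $W$ is a union of at most $2\ell+3$ runs of the list. It contains a $\lambda$ fraction of each color on each side, up to an additive $4\ell+6$. A set with these two properties can be found by exhaustive search, and it gives the stated error.

A clash arises only between an edge in $W$ and an edge outside $W$. There are $O(1)$ such pairs that are consecutive in the list. Any other clash is at the closing vertex of a cycle, and that cycle must also contain a clash of the first kind. ∎

### 6.1 Multigraphs

**The Algorithm.** Let $C_1$ be a large constant, assume $m\ge C_1^2k$, and put $D=\lceil C_1\sqrt{k^3/m}\,\rceil\le k$. Then (1) holds. In each task, apply Lemma 9 and then remove the clashes one at a time.

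To remove a clash at $u$, take one of its two edges $e=uv$. If neither endpoint is full, cut $e$ and stop. Otherwise, move $e$ to the other side, which removes the clash at $u$. If this creates a clash at $v$, continue in the same way with the other edge at $v$.

**Lemma 10.** *The algorithm computes a $D$-draft.*

*Proof.* The walk that removes a clash never repeats an edge. This is clear on a path. An even cycle has an even number of clashes, so there the walk stops at the next clash at the latest.

Each walk reduces the number of clashes and cuts at most one edge. There are at most $3k$ tasks, so $|R|=O(k)$ throughout. The number of full vertices is therefore always at most some $f=O(k/D)$. We never cut an edge at a full vertex, so (D1) holds.

Every edge moved by a walk has a full endpoint, so a walk moves at most $2f$ edges. A task of size $p$ thus has error $O(k/D)/p$. By (1), this gives (∗) when $C_1$ is large. Finally, a matching has at most $f$ edges with a full endpoint, and $f\le m/(4k)$ by (1). This gives (D3). ∎

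Since $32(D-1)+1\le\lceil32C_1\sqrt{k^3/m}\,\rceil$, Lemma 3 yields the following theorem.

**Theorem 3.** *For every fixed $\ell$ there is a constant $C_\ell$ such that, if $m\ge C_\ell k$, a fair schedule with at most $k+\lceil C_\ell\sqrt{k^3/m}\,\rceil$ rounds can be computed in expected polynomial time.*

### 6.2 Simple graphs

In a simple graph, a vertex has a different partner in each matching that covers it. This lets us cut edges without regard to degrees and spread the reserve afterwards.

Assume $m\ge C_\ell k$, and put $D=\lceil C_2(1+k^2/m)\rceil$ for a large constant $C_2$. If $D>k$, then Theorem 3 already gives $k+O(k)=k+O(D)$ rounds. So assume $D\le k$. The $O(1)$ terms in the next two lemmas do not depend on $C_2$.

**Lemma 11.** *In polynomial time one can compute a partition of $E$ into matchings $N_1,\dots,N_k$ and a set $R$, together with sets $H(u)\subseteq[k]$ for $u\in V$, such that:*

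1. *$|R|=O(k)$, and $|N_i\cap E_c|=x_c\pm O(1)$ for all $i$ and $c$;*
2. *$|H(u)|=\deg_R(u)$, and $N_i$ misses $u$ for every $i\in H(u)$;*
3. *each index $i$ belongs to $O(1)$ of the sets $H(u)$.*

*Proof.* Run the network with an auxiliary color $0$, which initially has no edges. Its edges, called *stubs*, will each join a vertex of $G$ to a new leaf.

In each task, apply Lemma 9 and remove the clashes one at a time. If one of the two edges at a clash is a stub, move it to the other side. Otherwise, cut one of the two edges, say $uv$. Then attach new stubs to $u$ and to $v$, each in a matching of the pair where it causes no clash.

Each task makes $O(1)$ cuts and has error $O(1)/p$ in every color, including color $0$. The proof of Lemma 4 concerns only the counts, so it also applies to color $0$, with $x=0$. This proves the first property, and it shows that each matching ends with $O(1)$ stubs.

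A vertex $u\in V$ has exactly $\deg_R(u)$ stubs, all in different matchings. Let $H(u)$ be the set of indices of these matchings, and delete all stubs. ∎

Fix a constant $\rho\ge1$ with $|R|\le\rho k$, and take $C_2\ge72\rho+2$. Call a vertex *overloaded* if its degree in $R$ is at least $D$, and *busy* if that degree is at least $D-2$.

**Spreading step.** Take an overloaded vertex $u$, an edge $uv\in R$, and an index $i\in H(u)$ such that $N_i$ misses $u$. For $j\ne i$, let $u'$ and $v'$ be the partners of $u$ and $v$ in $N_j$, and let $w$ be the partner of $u'$ in $N_i$. Some of these may not exist, and then we ignore them and their edges.

Choose $j$ so that none of $u',v',w$ is busy and $j$ has been chosen fewer than $8\rho$ times before. Move $uv$ from $R$ to $N_j$, move $uu'$ from $N_j$ to $N_i$, and move $vv'$ and $u'w$ to $R$. Both $N_i$ and $N_j$ remain matchings.

**Lemma 12.** *A spreading step is possible whenever some vertex is overloaded. After at most $2\rho k$ steps no vertex is overloaded, and every matching has changed by $O(1)$ edges.*

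*Proof.* A step lowers $\deg_R(u)$ by one. Only the degrees of $u',v',w$ in $R$ can rise, each by at most two, and these vertices were not busy. So no vertex becomes overloaded, and
$$\sum_{z\in V}\max\{0,\deg_R(z)-D+1\}$$
decreases. Hence there are at most $2\rho k$ steps. Each increases $|R|$ by at most one, so there are always at most $6\rho k/(D-2)\le k/12$ busy vertices.

We next show that $i$ exists. An overloaded vertex $z$ has been overloaded from the start, so it has played only the roles of $u$ and $v$. In these roles, no matching stops covering $z$. The number of matchings that have started to cover $z$ therefore equals the decrease in $\deg_R(z)$. So at least $\deg_R(z)$ matchings indexed by $H(z)$ still miss $z$.

Now we show that $j$ exists. As $G$ is simple, each of the partial maps $j\mapsto u'$, $j\mapsto v'$ and $j\mapsto w$ is injective. Busy vertices thus exclude at most $k/4$ indices. At most $k/4$ indices have been chosen at least $8\rho$ times. Since $k\ge D>2$, some index other than $i$ remains.

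Each matching plays the role of $N_j$ only $O(1)$ times. If it changes in the role of $N_i$, then it covers $u$ for as long as $u$ remains overloaded. This happens at most once for each $u$ with $i\in H(u)$, hence $O(1)$ times in all. ∎

At the end, all degrees in $R$ are below $D$, so (D1) and (D3) hold. Every count is $x_c\pm O(1)$, while $\gamma Dx_c/k\ge\gamma Dm/k^2\ge\gamma C_2$. For large $C_2$, this gives both (D2) and the hypothesis of Lemma 3.

**Theorem 4.** *For every fixed $\ell$, if $G$ is simple and $m\ge C_\ell k$, a fair schedule with $k+O(1+k^2/m)$ rounds can be computed in expected polynomial time.*

## 7 Lower Bounds and Hardness

In this section every color has exactly $m$ edges. A nonempty matching is then proportional exactly when it has equally many edges of all colors, that is, when it is $(1/\ell,1/\ell)$-balanced. Let $\Delta\ge2$ be even, and let $q\ge1$ be an integer.

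Our main construction is a bipartite multigraph with two colors and $m=q\Delta$. Let $t=\lfloor\sqrt q\rfloor$. Take a cycle on $4t$ vertices, color its edges alternately red and blue, and give each edge multiplicity $\Delta/2$. Add $q-t$ red stars and $q-t$ blue stars, all vertex-disjoint and with $\Delta$ edges each.

**Lemma 13.** *Every fair schedule of this multigraph has at least $\Delta+\frac16\sqrt{\Delta^3/m}$ rounds.*

*Proof.* Suppose there are $\Delta+s$ rounds, where necessarily $s\ge0$. Let $P$ of them cover all vertices of the cycle. The cycle carries $2t\Delta$ edges, so
$$2t\Delta\le(2t-1)(\Delta+s)+P,$$
and hence $P\ge\Delta-2ts$.

A matching has at most $2q$ edges, so a round has at most $q$ edges of each color. A round that covers the cycle uses only one color on it. The other color then appears only in its $q-t$ stars, so the round has at most $q-t$ edges of each color. Counting red edges gives
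$$q\Delta\le q(\Delta+s)-tP.$$
Therefore $qs\ge t\Delta-2t^2s$, and
$$s\ge\frac{t\Delta}{q+2t^2}\ge\frac{\Delta}{6\sqrt q}=\frac16\sqrt{\Delta^3/m}.\qquad∎$$

For simple graphs, take $2q+1$ disjoint stars with $\Delta$ edges each. Color half of the edges red and half blue, so $m=(q+\frac12)\Delta$. A round has at most $q$ red edges. The number of rounds is thus at least $m/q>\Delta+\Delta^2/(2m)$. Both constructions extend to any $\ell\ge2$ by adding $m$ isolated edges of each further color.

Finally, take $r$ disjoint copies of $K_{\Delta+1}$, where $r\equiv1\pmod{\Delta+1}$. Use $\Delta+1$ colors with $m=r\Delta/2$ edges each. In a partition into $\Delta+1$ matchings, every matching must have the maximum size $r\Delta/2$. This is not a multiple of $\Delta+1$, so none of them is proportional. We have proved the following theorem.

**Theorem 5.** *Let $\Delta\ge2$ be even.*

1. *For all $\ell\ge2$ and $q\ge1$, some bipartite multigraph with $\chi'=\Delta$ and $m=q\Delta$ needs at least $\Delta+\lceil\frac16\sqrt{\Delta^3/m}\,\rceil$ rounds.*
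2. *For all $\ell\ge2$ and $q\ge1$, some forest with $\chi'=\Delta$ and $m=(q+\frac12)\Delta$ needs at least $\Delta+\lceil\Delta^2/(2m)\rceil$ rounds.*
3. *There are simple graphs with maximum degree $\Delta$ and arbitrarily large $m$ that need at least $\Delta+2$ rounds.*

On bipartite graphs with large groups, Theorem 2 is within one round of the optimum. We now show that computing the optimum itself is hard.

An instance of Positive 2-in-4-SAT consists of constraints, each listing four occurrences of variables. It asks for an assignment that makes exactly two occurrences in each constraint true. The problem is NP-complete by Schaefer's theorem [18].

Fix an even $m\ge4$, and introduce two colors $Q$ and $Q'$ for every constraint $Q$. For a variable whose occurrences lie in $Q_1,\dots,Q_r$, create a path with edges colored $Q_1,Q_1',\dots,Q_r,Q_r'$ in this order. For each color, add $(m-4)/2$ disjoint two-edge paths of that color.

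All paths have even length. So in any partition into two matchings, each matching has half of the edges, and it is proportional exactly when it has $m/2$ edges of each color. Call a variable true if the first edge of its path lies in the first matching. Every assignment arises in this way, and the partition is a fair schedule exactly when each constraint has two true occurrences.

**Theorem 6.** *For every fixed even $m\ge4$, it is NP-hard to decide whether a disjoint union of paths with $m$ edges of each color has a fair schedule with two rounds.*

## 8 Conclusions

We studied the number of proportionally fair matchings needed to serve all edges of a graph. With large groups, fairness costs at most one round, however many groups there are. For a constant number of groups, we determined the worst-case cost up to a constant factor in both multigraphs and simple graphs.

Our bounds are not always tight when the number of groups is unbounded. For multigraphs, Theorem 1 matches the lower bound when $m=O(\Delta^3/\log^2\Delta)$, and otherwise leaves an additive gap of $O(\log\Delta)$. We have not optimized the exponent $20$ in Theorem 2, which cannot go below $3$ for multigraphs. It remains open whether Theorems 3 and 4 hold with constants independent of $\ell$.
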